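# Two points fix a line: a short proof that ELGRIN is identifiable up to two shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of a species distribution model can be interpreted only as far as the distribution determines them. For their Markov random field model ELGRIN without covariates, Ohlmann et al. (2021) proved that the parameters are determined up to two global shifts, provided that two species have different degrees in the interaction network.

Here, we derive this theorem from one log-odds identity and the fact that two points determine a line. The proof is self-contained, keeps the original hypothesis and allows real edge weights of either sign. It also gives the converse and the two companion propositions of the original article.

The same argument covers environmental covariates, in which case the two shifts become quadratic functions of the environment.

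## Introduction

Two species may be found together because they like the same conditions or because they interact. ELGRIN (Ohlmann et al., 2021) puts both explanations in one Gibbs distribution. It has an intercept for each species and each location, and two local strengths, for the co-presence and the co-absence of interacting species. The main mathematical result of that article says how far these parameters can be told apart (their Corollary 1, with Propositions 1 and 2, in their Appendix S1: Section S.2.1).

At a single location, ELGRIN is an Ising or autologistic model, and the relevant tools are classical. Such a field is described by the odds of changing one variable at a time (Brook, 1964; Besag, 1974). Its coefficients can be isolated by switching on one or two variables (for a recent instance, see Armanetti et al., 2026, Appendix A). Recoding its two states moves each intercept by a multiple of the weighted degree (Haslbeck et al., 2021). These facts concern one field. The theorem of Ohlmann et al. concerns many fields that share their species intercepts, and asserts that the ambiguity is the same in all of them. We know of no earlier proof besides theirs.

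In this article, we recall the model, state the theorem and compare the new proof with the original one. Complete proofs are in Appendix S1 and rely on no cited result.

## Material and methods

### Species, locations and interactions

There are $N$ species, forming a set $V$, and $L$ locations. The metanetwork is a known undirected graph on $V$ without loops. Each edge $\{i,j\}$ has a known real weight $A_{ij}=A_{ji}\neq0$, equal to 1 in the binary case. All other entries of $A$ are zero. The degree of species $i$ is $d_i=\sum_j A_{ij}$.

### The statistical model

**Model description.** Locations are independent. The set of species present at location $l$ equals $S\subseteq V$ with probability

$$
P_l(S)=\frac1{Z_l}\exp\Big(\sum_{i\in S}\alpha_{il}+p_l\sum_{\{i,j\}\subseteq S}A_{ij}+q_l\sum_{\{i,j\}\subseteq V\setminus S}A_{ij}\Big), \tag{1}
$$

where $Z_l$ normalises the distribution. As in the original theorem, there are no covariates, so that

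$$\alpha_{il}=u_i+v_l .$$

Covariates are added in Appendix S1: Section S.2. The parameter is $\psi=(u,v,p,q)\in\mathbb R^{N+3L}$ (Table 1), and the joint distribution is $\mathbb P_\psi=\bigotimes_l P_l$.

| Here | Ohlmann et al. | Meaning |
|---|---|---|
| $u_i$ | $a_i$ | Species intercept |
| $v_l$ | $a_l$ | Location intercept |
| $p_l$ | $\beta_{l,co\text{-}pres}$ | Co-presence strength |
| $q_l$ | $\beta_{l,co\text{-}abs}$ | Co-absence strength |
| $d_i$ | $\deg_{G^\star}(i)$ | Degree, known in advance |

*Table 1: Correspondence between the two notations.*

**Comparing two parameters.** Given $\psi$ and $\tilde\psi$, the symbol $\Delta$ denotes a value at $\tilde\psi$ minus the value at $\psi$. For example, $\Delta u_i=\tilde u_i-u_i$. A function $f$ of the parameter is *identified* if $\mathbb P_\psi=\mathbb P_{\tilde\psi}$ implies $\Delta f=0$.

## Results

### The model without covariates

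**Theorem** (Ohlmann et al., 2021, with its converse). *Suppose that two species have different degrees. Then $\mathbb P_\psi=\mathbb P_{\tilde\psi}$ if and only if there are $\gamma,\delta\in\mathbb R$ such that, for all $i$ and $l$,*

$$
\Delta u_i=\gamma d_i-\delta,\qquad \Delta v_l=\delta,\qquad \Delta p_l=-\gamma,\qquad \Delta q_l=\gamma. \tag{2}
$$

The idea is to plot $\Delta u_i$ against $d_i$. Each location $l$ supplies a line through all these points, with slope $\Delta q_l$ and intercept $-\Delta v_l$. The points do not depend on $l$, so neither does the line.

The whole proof consists of Proposition 1 and Corollary 1 in Appendix S1: Section S.1. The identified linear combinations (Corollary 2) and the choice of a representative (Proposition 2) follow at once.

### The model with covariates

With covariates, the numbers $\gamma$ and $\delta$ are replaced by functions of the environment that have the same quadratic form as the species responses (Proposition 3). In particular, any such function can be added to the co-absence strengths and subtracted from the co-presence strengths, with the other parameters absorbing the change.

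## Discussion

The original proof is elementary, and proceeds by elimination. It evaluates four families of configurations: no species, all species, one species, and all but one. It combines them through nine families of auxiliary quantities, then takes a double difference over species and locations. A second proof introduces shifts indexed by locations and species, and reduces them to two constants.

Two changes shorten this. First, one conditional log-odds replaces the elimination. This step is standard, and Ohlmann et al. themselves use the conditional distributions for interpretation and inference. Quoting the identifiability of the Ising model would replace this step only, and would leave the comparison of locations to be done.

Second, the degree hypothesis is applied directly to the difference of two parameters. The uniqueness of a line is the geometric form of the original double difference. Used in this way, it gives three of the four relations in (2) in one step, so no list of identified contrasts has to be computed and then converted into shifts. The resulting proof needs only $N+3L-2$ log-ratios of probabilities, which is the least possible number (Remark 1).

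The extension calls for care when interaction strengths are compared along an environmental gradient, since in model (1) with covariates such comparisons depend on a normalisation. A related interplay between covariates and the coding of the two states was studied by Wolters (2017). The fitted version of ELGRIN also uses a compatibility matrix, which makes the effective degrees vary between locations. That version lies outside both the original theorem and our extension, and we draw no conclusion about the empirical study of Ohlmann et al.

## Appendix S1

## S.1 Mathematical details

### S.1.1 Proof of the theorem

**Proposition 1 (Equality of two distributions).** *Suppose that the metanetwork has an edge. Then $\mathbb P_\psi=\mathbb P_{\tilde\psi}$ if and only if, for all $i$ and $l$,*

$$
\Delta\alpha_{il}=d_i\,\Delta q_l\qquad\text{and}\qquad\Delta p_l=-\Delta q_l. \tag{S.1}
$$

*Proof.* Let $i\notin S$ and $k=\sum_{j\in S}A_{ij}$. Adding $i$ to $S$ creates co-presences of total weight $k$ and destroys co-absences of total weight $d_i-k$. Hence (1) gives

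$$
\log\frac{P_l(S\cup\{i\})}{P_l(S)}=(\alpha_{il}-q_ld_i)+(p_l+q_l)\,k. \tag{S.2}
$$

If the distributions agree, then $S=\emptyset$ gives the first equality in (S.1), and $S=\{j\}$ for an edge $\{i,j\}$ then gives the second.

Conversely, (S.1) makes all the ratios (S.2) agree. Adding species one at a time shows that $P_l$ and $\tilde P_l$ are proportional, hence equal. ∎

**Definition 1 (Equivalent parameters).** Following Ohlmann et al., let $[\psi]$ be the set of parameters $\tilde\psi$ that satisfy (2) for some $\gamma,\delta\in\mathbb R$.

**Corollary 1 (The theorem).** *If two species have different degrees, then $\mathbb P_\psi=\mathbb P_{\tilde\psi}$ if and only if $\tilde\psi\in[\psi]$.*

*Proof.* Some degree is nonzero, so there is an edge, and it suffices to show that (S.1) and (2) are equivalent. Substitution shows that (2) implies (S.1).

Assume (S.1). Its first equality says that, for every $l$, the line

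$$y=(\Delta q_l)\,x-\Delta v_l$$

passes through all the points $(d_i,\Delta u_i)$. Two of these points have different abscissae, so the $L$ lines are a single line $y=\gamma x-\delta$. Thus $\Delta q_l=\gamma$, $\Delta v_l=\delta$ and $\Delta u_i=\gamma d_i-\delta$. The second equality in (S.1) gives $\Delta p_l=-\gamma$. ∎

### S.1.2 The companion statements

The next two statements are Propositions 1 and 2 of Ohlmann et al.

**Corollary 2 (Identified combinations).**

1. *The quantities $u_i+v_l-q_ld_i$ and $u_i+v_l+p_ld_i$ are always identified.*
2. *If there is an edge, then $p_l+q_l$ is identified.*
3. *If two degrees differ, then $p_l-p_{l'}$, $q_l-q_{l'}$ and $v_l-v_{l'}$ are identified for all $l,l'$.*

*Proof.* Item 2 is part of (S.1), and item 3 is read from (2). The first quantity in item 1 is (S.2) at $S=\emptyset$. The second exceeds it by $(p_l+q_l)d_i$, which is identified if there is an edge and is zero otherwise. ∎

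Ohlmann et al. make the assumption of an edge within their proof. It is needed, since otherwise (1) does not involve $p_l$ or $q_l$.

**Proposition 2 (A canonical parameter).** *If two species have different degrees, each class contains exactly one parameter for which the least-squares line of $(u_i)_i$ against $(d_i)_i$ has zero slope and zero intercept.*

*Proof.* The degrees are not all equal, so the least-squares line is unique. The shift (2) adds $\gamma x-\delta$ to this line. Exactly one pair $(\gamma,\delta)$ makes the sum zero. ∎

**Remark 1 (No fewer ratios suffice).** Fix species $r,s$ with $d_r\neq d_s$. To deduce (2), it is enough that the following instances of (S.2) agree under $\psi$ and $\tilde\psi$:

- $S=\emptyset$ and $i\in\{r,s\}$ at every location, which makes the lines coincide;
- $S=\emptyset$ and the other $N-2$ species at one location, which puts the remaining points on that line;
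- $S=\{j\}$ for one edge $\{i,j\}$ at every location, which gives $\Delta p_l=-\gamma$.

These are $N+3L-2$ log-ratios. Every log-ratio of two configuration probabilities is a linear form in $\psi\in\mathbb R^{N+3L}$. A smaller family therefore has a common kernel of dimension at least 3, which cannot lie in the plane described by (2).

**Remark 2 (The degree hypothesis is needed).** Suppose that all degrees equal $d$. For arbitrary numbers $\gamma_l$, the change $\Delta u_i=0$, $\Delta v_l=d\gamma_l$, $\Delta q_l=-\Delta p_l=\gamma_l$ preserves (S.2), and hence the distribution. When $L\geq2$, unequal $\gamma_l$ give a change that is not of the form (2).

## S.2 Model extension: environmental covariates

Let $W_l\in\mathbb R^D$ be the covariates at location $l$, and let $W_l^2$ be their coordinatewise square. Put $z_l=(1,W_l,W_l^2)$ and $\theta_i=(u_i,b_i,c_i)$, both in $\mathbb R^{2D+1}$. ELGRIN with covariates is model (1) with

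$$\alpha_{il}=v_l+z_l^\intercal\theta_i .$$

Proposition 1 still holds, because its proof does not use the form of $\alpha_{il}$.

**Proposition 3 (Identifiability with covariates).** *Suppose that two species have different degrees and that the $z_l$ span $\mathbb R^{2D+1}$. Two parameters give the same distribution if and only if there are $\gamma,\delta\in\mathbb R^{2D+1}$ such that, for all $i$ and $l$,*

$$
\Delta\theta_i=d_i\gamma-\delta,\qquad\Delta v_l=z_l^\intercal\delta,\qquad\Delta q_l=-\Delta p_l=z_l^\intercal\gamma. \tag{S.3}
$$

*Proof.* Substitution shows that (S.3) implies (S.1). Conversely, (S.1) gives $\Delta p_l=-\Delta q_l$ and

$$
z_l^\intercal\Delta\theta_i=(\Delta q_l)\,d_i-\Delta v_l. \tag{S.4}
$$

Take $r,s$ with $d_r\ne d_s$, and define $\gamma,\delta$ by requiring $\Delta\theta_i=d_i\gamma-\delta$ for $i=r,s$. By (S.4), the lines $y=(\Delta q_l)x-\Delta v_l$ and $y=(z_l^\intercal\gamma)x-z_l^\intercal\delta$ agree at $x=d_r$ and $x=d_s$. Hence $\Delta q_l=z_l^\intercal\gamma$ and $\Delta v_l=z_l^\intercal\delta$.

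For any species $i$, equation (S.4) now says that $\Delta\theta_i-d_i\gamma+\delta$ is orthogonal to every $z_l$. This vector is therefore zero. ∎
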